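# Posterior Consistency for the Kernel Parameter of a Bayesian Relevance Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relevance vector machine has as many weights as observations, so every nonsingular kernel matrix fits the data exactly. Fang and Ghosh (2022) studied its posterior for a fixed kernel, bounded sparse weights, and a global-local prior whose local scales have four moments. We ask whether the posterior can learn the kernel parameter in this setting, where the weights themselves cannot be recovered. With about $q=n^\kappa$ nonzero weights in random positions, we show that the optimal rate is $\sqrt n/q$. If the local prior has tail index at least four, the posterior is consistent whenever consistency is possible. The index four is sharp. For heavier tails and a Gaussian kernel on a grid, the posterior either concentrates on the widest kernel allowed or converges to a limit that does not involve the data. The horseshoe always does the latter.

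## 1. Introduction

Kernel methods are a standard tool for nonlinear regression, particularly when the covariates are numerous. Most kernels contain a parameter, such as the width of a Gaussian, on which the fit depends heavily. The Bayesian remedy is to give this parameter a prior and let the data decide.

The relevance vector machine (RVM) of Tipping (2001) places one kernel function at each design point and shrinks most of the weights towards zero. Chakraborty et al. (2012) gave a hierarchical Bayes version with a prior on the kernel parameter $\theta$, while Dixit and Roy (2021) chose $\theta$ by cross-validation. Fang and Ghosh (2022) studied posterior contraction with $\theta$ fixed. They assumed a well-conditioned kernel matrix, bounded sparse weights, and local scales with a finite fourth moment. They also remarked that fewer moments would do for their purpose.

Our objective is to find out whether the posterior can learn $\theta$ in their setting. With unrestricted weights $\theta$ is not identifiable, and bounded sparse weights are too weak to be located. It turns out that $\theta$ can still be learned, and that the fourth moment marks the boundary between success and failure.

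Several related ideas are known. Levin et al. (2009) and Wipf and Zhang (2014) explain why one should integrate out the signal in blind deconvolution. Bendory et al. (2019) use autocorrelations to recover a template whose occurrences cannot be located. The threshold $q\asymp\sqrt n$ is familiar from sparse signal detection (Ingster, 1997; Donoho and Jin, 2004). Magra and van der Vaart (2026) study efficient Bayesian inference in semi-blind deconvolution, where a constraint such as symmetry identifies the parameter. We know of no earlier result on the posterior of a kernel parameter under a shrinkage prior that differs from the law of undetectable sparse weights.

The paper has two parts. The first gives the optimal rate, posterior consistency for light-tailed local priors, and a Bernstein–von Mises theorem. The second finds the limit of the posterior for heavy tails. Both apply to general kernel matrices. For the Gaussian kernel on a grid, tail index $\alpha$ and $1/2<\kappa<1$, the conclusions are as follows.

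| Tail index | Sparsity | Posterior of $\theta$ |
|---|---|---|
| $\alpha\ge4$ | every $\kappa$ | concentrates at the true value |
| $2<\alpha<4$ | $\kappa\ge2/\alpha$ | concentrates at the largest value allowed |
| $0<\alpha<4$ | $\kappa<2/\alpha$ | converges to a density free of the data |

The reason is a competition in the log marginal likelihood. A global scale with $\tau^2\asymp q/n$ explains the weak correlations in the data and gains about $n\tau^4$. The same scale predicts large weights that are absent from the data, which costs about $n\tau^\alpha$, up to logarithms.

Section 2 introduces the model. Sections 3 and 4 treat light and heavy tails respectively, and Section 5 contains some final remarks.

## 2. Hierarchical Regression Model with Unknown Kernel

### 2.1 Regression Model

For design points $x_1,\dots,x_n\in\mathbb R^p$, let $K_\theta$ be the matrix with entries $K(x_i,x_j\mid\theta)$, where $\theta\in\Theta=[\theta_L,\theta_U]\subset(0,\infty)$. The data are
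$$Y=\mu+\epsilon,\qquad \mu=K_{\theta_0}\beta_0,\qquad \epsilon\sim N(0,\sigma_0^2I),$$
with $\sigma_0$ fixed and $\theta_0$ a fixed interior point of $\Theta$.

### 2.2 Hierarchical Bayes Relevance Vector Machine

The working model is $Y\mid\beta,\sigma,\theta\sim N(K_\theta\beta,\sigma^2I)$, with the following priors.

**Model 1:**

(i) $\beta_j\mid\sigma,\tau,\lambda_j\sim N(0,\sigma^2\tau^2\lambda_j^2)$ independently;

(ii) $\sigma^2$ is inverse gamma;

(iii) the $\lambda_j>0$ are i.i.d.;

(iv) $\tau$ has a bounded density on $[0,\infty)$ that is continuous and positive at $0$, for example the half-Cauchy;

(v) $\theta$ has a continuous positive density $\pi(\theta)$ on $\Theta$.

The priors in (ii)–(v) are independent and do not depend on $n$. Parts (i)–(iii) are the model of Fang and Ghosh. We consider two classes of local priors:

**(L)** $P(\lambda>x)=O(x^{-\alpha})$ for some $\alpha\ge4$;

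**(H)** $P(\lambda>x)\sim c\,x^{-\alpha}$ for some $c>0$ and $0<\alpha<4$.

The condition $E\lambda^4<\infty$ implies (L). A Student $t_\alpha$ prior on the weights has index $\alpha$, and the horseshoe (Carvalho et al., 2010) has $\alpha=1$.

Write $\zeta=(\theta,\tau,\sigma)$ and $b=\beta/\sigma$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density, and let $E_b$ be the prior expectation given $\tau$. The posterior of $\zeta$ is proportional to $m_\zeta(Y)\,\Pi(d\zeta)$, where
$$m_\zeta(Y)=\varphi_\sigma(Y)\,Z(Y/\sigma),\qquad Z(y)=E_b\exp\{y^TK_\theta b-\tfrac12\|K_\theta b\|^2\}.\tag{1}$$

### 2.3 Notations

We write $K=K_\theta$, $G=G_\theta=K_\theta^2$ and $G_0=G_{\theta_0}$, and $k_j$ is the $j$th column of $K$. A dot denotes a derivative in $\theta$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and $T^\circ$ is the off-diagonal part of $T$. The vector $e$ is standard normal.

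Constants $c,C>0$ may change from line to line. They and all order symbols are uniform in $\zeta$ over the range considered. In the proofs we rescale so that $\sigma_0=1$.

We use the following standard facts.

**(F1)** Let $X$ have independent centered coordinates with sub-Gaussian norms at most $A$. Then
$$P(|X^TTX-EX^TTX|>x)\le2\exp\Big[-c\min\Big\{\frac{x^2}{A^4\|T\|_F^2},\frac{x}{A^2\|T\|}\Big\}\Big].$$
Also $E\exp(X^TT^\circ X)\le E\exp(4X^TT^\circ X')$ for an independent copy $X'$ (Vershynin, 2018, Chapter 6).

**(F2)** If $y$ has a smooth positive density $Z$ relative to $N(0,I)$, it can be coupled with $e$ so that $E\|y-e\|^2\le2E\log Z(y)\le E\|\nabla\log Z(y)\|^2$ (Talagrand, 1996; Gross, 1975).

**(F3)** If $y=\sqrt rX+e$ with $X$ bounded and independent of $e$, then $\frac{d}{dr}E\|E(X\mid y)\|^2=E\|\mathrm{Cov}(X\mid y)\|_F^2$ (Payaró and Palomar, 2009).

**(F4)** A Gaussian vector with covariance at most $CI$ falls in a convex set at distance $d$ from its mean with probability at most $e^{-d^2/(2C)}$.

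Finally, let $y=Kb+e$, where the $b_j$ are independent and symmetric. Conditioning also on the other coordinates of $b$ and applying Jensen's inequality gives
$$E\{E(b_j\mid y)\}^2\le G_{jj}^{-1}\chi(\|k_j\|b_j),\qquad \chi(X):=E\{E(X\mid X+N)\}^2=E\frac{\psi_1(N)^2}{\psi_0(N)}.\tag{2}$$
Here $N\sim N(0,1)$, $\psi_1(y)=E\{X\sinh(Xy)e^{-X^2/2}\}$, and $\psi_0(y)=E\{\cosh(Xy)e^{-X^2/2}\}\ge Ee^{-X^2/2}$.

## 3. Hierarchical Bayesian Model with Light-Tailed Local Prior

**Regularity conditions:**

**(A1)** $c_1I\le K_\theta\le c_2I$, and $K_\theta$ has two continuous derivatives in $\theta$ that are bounded in operator norm, uniformly in $n$ and $\theta$.

**(A2)** The $\beta_{0j}$ are i.i.d. and independent of $\epsilon$. Each is zero with probability $1-q/n$, and otherwise has a fixed symmetric law on $[-M,M]\setminus\{0\}$.

**(A3)** $q=n^\kappa$ with $0<\kappa<1$.

**(A4)** For large $n$ and all $\theta,\theta'$,
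$$\|G_\theta^\circ\|_F^2\ge cn,\qquad\min_{a,a'}\|G_{\theta'}-aI-a'G_\theta\|_F^2\ge cn(\theta-\theta')^2.$$

**Remark 1.** Conditions (A1)–(A3) parallel those of Fang and Ghosh. Random positions and signs prevent the weights from imitating a change of kernel. Condition (A4) says that the kernel is not nearly diagonal and that the two variances cannot absorb a change in $\theta$. There is no condition on $p$.

**Lemma 1.** *The Gaussian kernel $\exp(-\|x_i-x_j\|^2/\theta)$ on the grid $\{1,\dots,m\}^p$, with $p$ fixed and $n=m^p$, satisfies (A1) and (A4).*

**Proof:** The matrix $K_\theta$ is a finite section of a convolution operator on $\mathbb Z^p$. Its symbol is smooth in $\theta$, and is positive by Poisson summation. This gives (A1).

Put
$$g_\theta(k)=\sum_{l\in\mathbb Z^p}e^{-(\|l\|^2+\|l-k\|^2)/\theta}=e^{-\|k\|^2/(2\theta)}\sum_{l\in\mathbb Z^p}e^{-2\|l-k/2\|^2/\theta}.$$
Then $0\le G_{i,i+k}\le g_\theta(k)$. For fixed $k$, we have $G_{i,i+k}\to g_\theta(k)$ in $C^1(\Theta)$, uniformly over the $n-o(n)$ points $i$ at distance at least $\sqrt m$ from the boundary.

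For such $i$, consider the two entries at lags $2$ and $4$ along the first axis. They are bounded away from zero, and their ratio tends in $C^1$ to $e^{-6/\theta}$, whose derivative is positive. So the pair at $\theta'$ is at distance at least $c|\theta-\theta'|$ from every multiple of the pair at $\theta$. Summing over $i$ gives (A4). ∎

Put $\delta=q/n$, $v_0=E\beta_{01}^2/\sigma_0^2\asymp\delta$ and $\Xi=YY^T-I-v_0G_0$. For symmetric $T$, the variable $\langle T,\Xi\rangle$ has mean zero and variance at most $C\|T\|_F^2$. Hence, if $\|T_\theta\|$ and $\|\dot T_\theta\|$ are bounded,
$$\sup_\theta|\langle T_\theta,\Xi\rangle|\le|\langle T_{\theta_0},\Xi\rangle|+\int_\Theta|\langle\dot T_\theta,\Xi\rangle|\,d\theta=O_P(\sqrt n).\tag{3}$$
Likewise $\langle T_\theta-T_{\theta_0},\Xi\rangle=o_P(\sqrt n)$ uniformly on shrinking neighborhoods of $\theta_0$.

**Theorem 1.** *Assume (A1)–(A4), and let $P_\theta$ be the law of $Y$ when $\theta_0=\theta$.*

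*(a) $\|P_\theta-P_{\theta'}\|_{TV}\le Cqn^{-1/2}|\theta-\theta'|$. Thus no estimator converges uniformly faster than $\sqrt n/q$, and none is consistent at every $\theta_0$ if $\kappa\le1/2$.*

*(b) If $\kappa>1/2$, a minimizer $\tilde\theta$ of $\min_{a,a'}\|YY^T-aI-a'G_\theta\|_F$ satisfies $\tilde\theta-\theta_0=O_P(\sqrt n/q)$.*

**Proof of Theorem 1:** (a) Fix $\theta$. For $1\le r\le2$, let $y=\sqrt rK\beta_0+e$ have density $f_\theta$, and put $\hat\beta=E(\beta_0\mid y)$ and $\Gamma=\mathrm{Cov}(\beta_0\mid y)$. In (2) we have $|\psi_1(y)|\le C\delta e^{C|y|}$ and $\psi_0\ge1-\delta$, so
$$E\|\hat\beta\|^2\le Cn\delta^2.\tag{4}$$
By (F3), some $r\in[1,2]$ also has $E\|\Gamma\|_F^2\le Cn\delta^2$. Fix this $r$.

Now $\dot f_\theta=-\mathrm{div}(f_\theta w)$ with $w=\sqrt r\dot K\hat\beta$. Two integrations by parts give the Fisher information
$$E(\dot f_\theta/f_\theta)^2=E\,\mathrm{tr}\{(\nabla w)^2\}-E\{w^T(\nabla^2\log f_\theta)w\}.$$
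Since $\nabla w=r\dot K\Gamma K$ and $-\nabla^2\log f_\theta=I-rK\Gamma K\le I$, this is at most $Cn\delta^2$.

We obtain $Y$ from $y/\sqrt r$ by adding independent noise. So the information in $Y$ is at most $Cq^2/n$ at every $\theta$. Integrating its square root from $\theta$ to $\theta'$ proves (a).

(b) For real $u,v$, put
$$\Delta=uI+vG_\theta,\qquad Q=\tfrac12\langle\Delta,YY^T-I\rangle-\tfrac14\|\Delta\|_F^2,\qquad h=\sqrt n\,\big(u,\ v-v_0,\ v_0(\theta-\theta_0)\big).$$
The estimator maximizes $Q$. Let $\Delta_0$ and $Q_0$ be the values at $h=0$. Then
$$\Delta-\Delta_0=uI+(v-v_0)G_\theta+v_0(G_\theta-G_0).$$
We have $\|\Delta-\Delta_0\|_F\asymp\|h\|$. For the lower bound, the second part of (A4) controls $h_3$, the first part then controls $h_2$, and $h_1$ follows. By (3),
$$Q-Q_0=\tfrac12\langle\Delta-\Delta_0,\Xi\rangle-\tfrac14\|\Delta-\Delta_0\|_F^2\le O_P(1)\|h\|-c\|h\|^2.\tag{5}$$
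So the maximizer has $h=O_P(1)$. ∎

**Remark 2.** Since $E\|\beta_0\|^2\asymp q$, inequality (4) shows that no estimator of the weights has asymptotically smaller risk than zero does, even when $\theta_0$ is known.

**Theorem 2.** *Assume (A1)–(A4), (L) and $\kappa>1/2$.*

*(a) For every $\eta>0$, $\Pi(|\theta-\theta_0|>\eta\mid Y)\to0$ in probability.*

*(b) Suppose also that $\kappa<\min(3/5,\,1-2/\alpha)$, and define*
$$s_n^{-2}=\tfrac12v_0^2\min_{a,a'}\|\dot G_0-aI-a'G_0\|_F^2\asymp q^2/n.$$
*There are random variables $\hat\theta_n$ with $(\hat\theta_n-\theta_0)/s_n\to N(0,1)$ in law and*
$$\|\Pi(\theta\in\cdot\mid Y)-N(\hat\theta_n,s_n^2)\|_{TV}\to0\quad\text{in probability.}$$
*In particular, equal-tailed credible intervals have asymptotically correct coverage and length of the optimal order.*

The proof rests on four lemmas. They cover (H) as well as (L), for use in Section 4. From now on $\kappa>1/2$. Put
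$$s=1/\sigma,\qquad u=1-s^2,\qquad v=\begin{cases}\tau^2E\lambda^2,&\alpha>2,\\0,&\alpha\le2,\end{cases}\qquad\gamma=|u|+v+\delta.$$
Let $\mathcal N=\{\zeta:|u|+\tau^2\le\delta^{1/5}\}$. On $\mathcal N$, both $\gamma$ and $\tau$ are at most $n^{-c}$.

Under (L), set $W=0$. Under (H), set $t=\{2\alpha\log(1/\tau)\}^{1/2}$ and
$$W=\sum_jP(\|k_j\||b_j|>t)\sim c_\alpha nH_n(\theta)(\tau/t)^\alpha,\qquad H_n(\theta)=\frac1n\sum_j\|k_j\|^\alpha,\tag{6}$$
where $c_\alpha=\lim_{x\to\infty}x^\alpha P(|\lambda N|>x)$. Thus $W$ is the number of detectable weights that the prior predicts. Under (H), for each fixed $C$ we have on $\mathcal N$
$$nv^2=o(W),\qquad n\tau^\alpha\log^C(1/\tau)\le n^{o(1)}(1+W).\tag{7}$$

Define $U=U(\zeta)$ by
$$\log Z(sY)=S-W+\log U,\qquad S=\frac v2\{\|KY\|^2-(1+u)\,\mathrm{tr}\,G\}-\frac{v^2}4\mathrm{tr}\,G^2.\tag{8}$$
We shall show that $\log U$ is a remainder. The symbol $\rho$ denotes a nonrandom quantity, possibly different at each occurrence, of the form
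$$\rho=\begin{cases}n^{1+o(1)}\gamma^{5/2}+o(1+n\gamma^{\alpha/2})&\text{under (L)},\\ o(1+W+nv\gamma)&\text{under (H)}.\end{cases}$$

**Lemma 2.** *With probability tending to one,*
$$\|\mu\|^2\le Cq,\qquad\|K^{-1}\mu\|_\infty+\|K(I+vG)^{-1}\mu\|_\infty\le C\quad\text{for all }\theta\in\Theta,\ v\in[0,1].\tag{9}$$
*For some $A=C\sqrt{\log n}$, the event $\mathcal E_1=\{\sup_\theta\|K^{-1}\epsilon\|_\infty\le A\}$ has probability at least $1-n^{-10}$. For fixed $\eta>0$ and $X_j=\sup_\theta|k_j^T\epsilon|/\|k_j\|$, the event*
$$\mathcal E_2=\Big\{\sum_je^{X_j^2/(2+2\eta)}\le n\log n\Big\}$$
*has probability tending to one.*

**Proof:** The bound on $\|\mu\|$ follows from (A1) and Chebyshev's inequality. Treating $|x|$ below and above $\frac12\log(1/\delta)$ separately gives
$$\log\{1+\delta(\cosh x-1)\}\le2x^2/\log(1/\delta).$$
Hence $P(|w^T\beta_0|>x)\le2n^{-cx^2}$ for unit vectors $w$. A union bound over the coordinates and over a grid of mesh $1/n$ in $(\theta,v)$ gives (9).

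If $\|w_\theta\|$ and $\|\dot w_\theta\|$ are bounded, then $E\sup_\theta|w_\theta^T\epsilon|\le C$, as in (3). Gaussian concentration now gives the claim for $\mathcal E_1$. It also gives $P(X_j>C+x)\le e^{-x^2/2}$, and the claim for $\mathcal E_2$ follows from Markov's inequality. ∎

**Lemma 3.** *With probability tending to one, $\int_{\mathcal N^c}m_\zeta(Y)\,d\Pi\le e^{-q\log n}\varphi_1(Y)$.*

**Proof:** Write $G^{-1}=D_0+B$, with $D_0$ diagonal and $B=(G^{-1})^\circ$. Since $G-D_0^{-1}=-GBD_0^{-1}$, condition (A4) gives $\|B\|_F^2\ge cn$. Let $\mathcal Y_\theta$ be the set of $Y$ for which $w=K^{-1}Y$ satisfies
$$\|w\|_\infty\le2A,\qquad\big|w^TBw-\|B\|_F^2\big|\le Cq,\qquad\big|\|w\|^2-\mathrm{tr}\,G^{-1}\big|\le Cq.$$
By (3) and Lemma 2, the data lie in every $\mathcal Y_\theta$ with probability tending to one. We claim that
$$\int_{\mathcal Y_\theta}m_\zeta\le C\exp(-cn\delta^{1/2}/A^4)\qquad(\zeta\notin\mathcal N).\tag{10}$$

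The set $\mathcal Y_\theta$ lies in a ball of radius $C\sqrt n$, and $m_\zeta\le\sigma^{-n}$. This proves (10) when $\sigma$ exceeds a large constant.

For smaller $\sigma$, note that $w=\beta+\sigma K^{-1}e$ under $m_\zeta$. Let $\bar\beta$ be the projection of $\beta$ on $[-2A,2A]^n$. By (F4), the case $\|\beta-\bar\beta\|>\sqrt n\delta^{1/4}$ contributes at most $\exp(-cn\delta^{1/2})$.

In the other case, $\bar w=\bar\beta+\sigma K^{-1}e$ satisfies the two quadratic constraints with $Cn\delta^{1/4}$ in place of $Cq$. But
$$E\bar w^TB\bar w=\sigma^2\|B\|_F^2,\qquad E\|\bar w\|^2=nE\bar\beta_1^2+\sigma^2\mathrm{tr}\,G^{-1}.$$
So (F1) gives (10) unless $|\sigma^2-1|+E\bar\beta_1^2\le C\delta^{1/4}$. Since $E\bar\beta_1^2\ge c\min(\sigma^2\tau^2,1)$, that exception forces $\zeta\in\mathcal N$. This proves (10).

Conditionally on $\beta_0$, apply Fubini's theorem and Markov's inequality to
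$$\int_{\mathcal N^c}1_{\mathcal Y_\theta}(Y)\,\frac{m_\zeta(Y)}{\varphi_1(Y-\mu)}\,d\Pi.$$
The lemma follows because $\varphi_1(Y-\mu)/\varphi_1(Y)=e^{O_P(q)}$ and $n\delta^{1/2}\ge qn^c$. ∎

In the next two lemmas $\beta_0$ is fixed and satisfies (9), and $E_0$ is expectation over $\epsilon$.

**Lemma 4.** *There is an event $\mathcal E\subset\mathcal E_1$, with probability tending to one, such that for all $\zeta\in\mathcal N$,*
$$E_0(U1_{\mathcal E})\le e^\rho,\qquad E_0(U1_{\mathcal E_1})\le e^{W+\rho}.$$

**Proof:** Take $\mathcal E=\mathcal E_1$ under (L) and $\mathcal E=\mathcal E_1\cap\mathcal E_2$ under (H). Put
$$R=(I+vG)^{-1},\qquad f=sKR\mu,\qquad D=s^2GR-G.$$
Then $\|f\|_\infty\le C$, $\|f\|^2\le Cq$ and $\|D\|\le C\gamma$. Completing the square in $\epsilon$ gives
$$E_0\{Z(sY)e^{-v\|KY\|^2/2}1_{\mathcal E}\}=|R|^{1/2}e^{-v\mu^TGR\mu/2}\,E_b\{e^{f^Tb+b^TDb/2}P_b(\mathcal E)\}.\tag{11}$$
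Here $P_b$ is the law under which
$$\epsilon=Kb+g+R^{1/2}e,\qquad g=(sR-I)Kb-vRG\mu.$$
Note that $\|g\|^2\le C\gamma^2\|b\|^2+Cv^2q$.

It suffices to prove
$$\log E_b\{e^{f^Tb+b^TDb/2}P_b(\mathcal E)\}\le\tfrac v2\|f\|^2+\tfrac v2\mathrm{tr}\,D-W+\rho.\tag{12}$$
Indeed, expanding $R$ then bounds the logarithm of (11) by
$$-\tfrac v2(1+u)\,\mathrm{tr}\,G-\tfrac{v^2}4\mathrm{tr}\,G^2-W+\rho+Cnv\gamma^2,$$
which is the first assertion.

*Step 1: bounding $P_b(\mathcal E)$.* Let $\bar b$ be the projection of $b$ on $[-A,A]^n$, and put $d=b-\bar b$. By (F4),
$$P_b(\mathcal E_1)\le\exp(-c\|d\|^2+C\|g\|^2).$$

Under (H), put
$$T=\{j:\|k_j\||b_j|>(1+2\eta)t\},\qquad\nu=\#\{j\in T:|(G^\circ\bar b)_j|>2\}.$$
On $\mathcal E_2$, at most $n\tau^{\alpha(1+\eta)}\log n=o(W)$ indices have $X_j>(1+\eta)t$. Also
$$k_j^T\epsilon=G_{jj}b_j+(G^\circ\bar b)_j+(G^\circ d+Kg)_j+(KR^{1/2}e)_j.$$
If $j\in T$ is not one of those indices and is not counted by $\nu$, the last two terms have total size at least $c_1\eta t-2$. So on $\mathcal E_2$,
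$$|T|\le o(W)+\nu+C_\eta t^{-2}\Big\{\|d\|^2+\|g\|^2+\sum_{j\in T}(KR^{1/2}e)_j^2\Big\}.$$

Fix $x>0$ and apply the exponential Markov inequality with exponent $4x$. Since $t\to\infty$, the Gaussian sum contributes a factor $e^{o(|T|)}$. Using $P_b(\mathcal E)\le\{P_b(\mathcal E_1)P_b(\mathcal E_2)\}^{1/2}$, we get
$$P_b(\mathcal E)\le\exp\{-c\|d\|^2+C\|g\|^2-x|T|+2x\nu+o(W)\}.\tag{13}$$
Under (L), or with $\mathcal E_1$ in place of $\mathcal E$, (13) holds with $x=0$.

*Step 2: removing $d$.* The inequality $2yz\le ay^2+z^2/a$ lets the term $-c\|d\|^2$ absorb every other occurrence of $d$. The integrand in (12) is then at most $\exp(F_1+F_2+2x\nu+\rho)$, where
$$F_1=\sum_j\{f_j\bar b_j+Cf_j^21(|b_j|>A)-x1(j\in T)\},\qquad F_2=\tfrac12\bar b^T(D+C\gamma^2I)\bar b.$$
We use Hölder's inequality with exponents $p_1,p_2,p_2$, where $1/p_1+2/p_2=1$. Take $p_2=\gamma^{-1/2}$ under (L), and let $p_2$ be a large constant under (H). Write $\bar v=E\bar b_1^2$.

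*Step 3: the three factors.* The terms of $F_1$ are independent. By symmetry we may replace $e^{p_1f_j\bar b_j}$ by $\cosh(p_1f_j\bar b_j)\ge1$. Expanding the hyperbolic cosine and using $1(|b_j|>A)\le\bar b_j^4$ gives
$$p_1^{-1}\log Ee^{p_1F_1}\le\tfrac{p_1}2\bar v\|f\|^2+qe^{CA}E\bar b_1^4-p_1^{-1}(1-e^{-x})E|T|.\tag{14}$$

For $F_2$, separate the diagonal and off-diagonal parts by the Schwarz inequality. For the diagonal part, use
$$Ee^{y\bar b_1^2}\le\exp(y\bar v+y^2A^2\bar v)\qquad(|y|A^2\le1).$$
For the off-diagonal part, decoupling and Hoeffding's lemma give the bound $E\exp(Cp_2^2\gamma^2A^2\|\bar b\|^2)$, to which the same inequality applies. Hence
$$p_2^{-1}\log Ee^{p_2F_2}\le\tfrac{\bar v}2\mathrm{tr}\,D+Cp_2A^2n\gamma^2\bar v.\tag{15}$$

The third factor occurs only under (H). Let $\mathcal J$ be a uniformly random subset of $\{1,\dots,n\}$, and put
$$\nu_{\mathcal J}=\#\Big\{j\in T\cap\mathcal J:\Big|\sum_{i\notin\mathcal J}G_{ji}\bar b_i\Big|>1\Big\}.$$
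An index counted by $\nu$ is counted by $\nu_{\mathcal J}$ with probability at least $1/4$, so $\nu\le4E_{\mathcal J}\nu_{\mathcal J}$.

Given $\mathcal J$ and the $b_i$ outside it, at most $C\sum_{i\notin\mathcal J}\bar b_i^2$ indices in $\mathcal J$ satisfy the inequality defining $\nu_{\mathcal J}$. Each lies in $T$ independently, with probability at most $CW/n$. By Jensen's inequality, for fixed $x$ and $p_2$,
$$\log Ee^{2xp_2\nu}\le\log E\exp\{C(W/n)\|\bar b\|^2\}\le CW\bar v=o(W).\tag{16}$$

*Step 4: collecting terms.* Note that $e^{CA}=n^{o(1)}$. Under (L), we have $|\bar v-v|\le Cv^2$, $E\bar b_1^4\le CAv^{3/2}$ and $p_1=1+O(\gamma^{1/2})$. So (14) and (15) give (12).

Under (H),
$$|\bar v-v|+E\bar b_1^4\le CA^4\tau^\alpha\log(1/\tau),\qquad E|T|\sim(1+2\eta)^{-\alpha}W.$$
By (7) and (14)–(16), inequality (12) holds with error $\{\eta'+o(1)\}(1+W+nv\gamma)$, where $\eta'\to0$ as $\eta\to0$ and $x,p_2\to\infty$. We let these parameters vary slowly enough with $n$ that the $o(1)$ term and $P(\mathcal E_2^c)$ still tend to zero. This proves (12).

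The same computation with $x=0$ proves the second assertion. ∎

**Lemma 5.** *For all $\zeta\in\mathcal N$, $E_0(1_{\mathcal E}\log U)\ge-\rho$.*

**Proof:** *Step 1: removing the signal.* Put $V_j=\tau^2\lambda_j^2$ and $V=\mathrm{diag}(V_j)$. We have $\nabla^2\log Z(y)=K\,\mathrm{Cov}(b\mid y)K$, and
$$\mathrm{Cov}(b\mid y)\ge E\{(G+V^{-1})^{-1}\mid y\}\ge\mathrm{diag}\big[E\{V_j/(1+c_2^2V_j)\mid y\}\big].$$
Given $y$ and the other scales, the law of $V_j$ is its prior reweighted by
$$(1+aV_j)^{-1/2}\exp\{a'V_j/(1+aV_j)\},\qquad0<a\le c_2^2,\quad a'\ge0.$$
This is the rank-one formula of Tipping and Faul (2003). The exponential factor increases in $V_j$, so dropping it can only lower the mean of an increasing function. Therefore
$$\mathrm{Cov}(b\mid y)\ge\underline vI,\qquad\underline v=E\{V_1(1+c_2^2V_1)^{-3/2}\}.$$

Thus $\log Z(y)-\underline v\|Ky\|^2/2$ is convex and even, and its Gaussian mean is smallest at zero shift. Moreover $(v-\underline v)_+$ is $O(v^{3/2})$ under (L), is $o(v)$ for $2<\alpha<4$, and is zero for $\alpha\le2$. Hence
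$$E_0\log Z(sY)\ge E\log Z(se)+\tfrac v2\|K\mu\|^2-\rho.\tag{17}$$

*Step 2: pure noise.* We show that
$$E\log Z(se)\ge-\tfrac{uv}2\mathrm{tr}\,G-\tfrac{v^2}4\mathrm{tr}\,G^2-W-\rho.\tag{18}$$
Under (L), condition the prior on $|b_j|\le(\log n)^{1/4}$ for all $j$. Under (H), condition it on $\|k_j\||b_j|\le(1-\eta)t$ for all $j$. Let $Z'$ be defined as in (1) for the conditioned prior, whose variances we call $v_j'$. Then $Z\ge e^{-W'}Z'$, where $W'=o(n\gamma^{\alpha/2})$ under (L) and $W'\sim(1-\eta)^{-\alpha}W$ under (H).

Draw $b$ from the conditioned prior and let $y\mid b\sim N(Kb,I)$. Put $\hat b=E(b\mid y)$, so that $\nabla\log Z'(y)=K\hat b$. By (F2), we can couple $y$ with $e$ so that $E\|e-y\|^2\le J:=E\|K\hat b\|^2$.

The convex function $\log Z'$ lies above its tangent plane at $y$. Also $Ey^TK\hat b=Ey^TKb=\sum_jG_{jj}v_j'$. Hence
$$E\log Z'(se)\ge E\log Z'(y)+sE(e-y)^TK\hat b+(s-1)\sum_jG_{jj}v_j'.\tag{19}$$
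The difference $|v_j'-v|$ is $O(v^2)$ under (L) and $O(\tau^\alpha\log^2(1/\tau))$ under (H). So the last term of (19) is at least $-\frac{uv}2\mathrm{tr}\,G-\rho$. It remains to bound the first two terms, for which we apply (2) with $X=\|k_j\|b_j$.

*Case (L).* All $v_j'$ equal a common value $v'$. We have $EX^4\le n^{o(1)}v\gamma$ and
$$|\psi_1(y)-yEX^2|\le(|y|+|y|^3)\exp\{C(\log n)^{1/4}|y|\}\,EX^4.$$
Therefore $\chi(X)\le(EX^2)^2+n^{o(1)}\gamma^3$, and
$$E\|\hat b\|^2\le v'^2\,\mathrm{tr}\,G+n^{1+o(1)}\gamma^3.$$
It follows that $J\le Cn\gamma^2$. Expanding the square also gives $E\|\hat b-v'Ky\|^2\le n^{1+o(1)}\gamma^3$.

Now use the identity $2(e-y)^TGy=\|Ke\|^2-\|Ky\|^2-\|K(e-y)\|^2$ and the Schwarz inequality. They give
$$sE(e-y)^TK\hat b\ge-\tfrac12v^2\,\mathrm{tr}\,G^2-\rho.$$
The Gaussian law maximizes entropy for a given covariance, so
$$E\log Z'(y)\ge\tfrac12\{v'\mathrm{tr}\,G-\log|I+v'G|\}\ge\tfrac14v^2\,\mathrm{tr}\,G^2-\rho.$$
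These two bounds prove (18).

*Case (H).* The first two terms of (19) sum to at least $-sJ$, so we need only $J=o(W)$. Split $\psi_1$ according to whether $|X|\le1$.

The first part is at most $e^{|y|}E\min(X^2,1)$ in absolute value. Its contribution to $\chi(X)$ is at most $C\tau^{2\min(\alpha,2)}\log^2(1/\tau)$, which is $O(\tau^{\alpha+c})$ because $\alpha<4$.

Put $\varpi(y)=P(|X|>1\mid X+N=y)$. The second part contributes at most
$$Ct^2E\varpi(X+N)^2=Ct^2E\{1(|X|>1)\,\varpi(X+N)\}.$$
For $|y|\le(1-\eta/2)t$, we have $\varpi(y)\le C\tau^\alpha e^{y^2/2}\le C\tau^c$. Given $X$, the probability that $|X+N|>(1-\eta/2)t$ is at most $2e^{-\eta^2t^2/8}\le2\tau^c$.

Thus $J\le Cnt^2\tau^{\alpha+c}=o(W)$ for fixed $\eta$. Letting $\eta\to0$ slowly proves (18).

*Step 3: inserting the indicator.* By (17) and (18), $E_0\log U\ge-\rho$. Since $\log U\le C(n+\|Y\|^2)$, the set $\mathcal E_1^c$ contributes at most $o(1)$ to this mean. By the second part of Lemma 4 and the inequality $\log x\le\sqrt x$, the set $\mathcal E_1\setminus\mathcal E$ contributes at most
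$$(W+\rho)P(\mathcal E^c)+P(\mathcal E^c)^{1/2}.$$
Both contributions are of the form $\rho$. ∎

Let $\omega$ be any nonrandom probability measure on $\mathcal N$, possibly depending on $n$, and let $\bar\rho$ be the supremum of $\rho$ on its support. Lemmas 4 and 5 imply, uniformly in $\omega$,
$$\int Ue^{-\rho}d\omega=O_P(1),\qquad\log\int U\,d\omega\ge-O_P(1+\bar\rho),\tag{20}$$
$$\int|U-1|\,d\omega=o_P(1)\quad\text{if }\bar\rho\to0.\tag{21}$$
The first bound is Markov's inequality. The second follows from Jensen's inequality and $E_0(1_{\mathcal E}|\log U|)\le3\rho+2$. For (21), the variable $\phi=U-1-\log U\ge0$ satisfies $E_0(\phi1_{\mathcal E})\to0$ and $|U-1|\le C(\phi+\sqrt\phi)$.

**Proof of Theorem 2:** With $Q$ and $h$ as in Theorem 1, equations (1) and (8) give, on $\mathcal N$,
$$m_\zeta(Y)=\varphi_1(Y)\exp\{Q+O(n|u|^3)\}\,U.$$
Since $\gamma\le C(\delta+\|h\|/\sqrt n)$ and $\|h\|/\sqrt n\le n^{-c}$,
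$$\rho+n|u|^3\le\rho_n+o(\|h\|^2),\qquad\rho_n=n^{1+o(1)}\delta^{5/2}+o(1+n\delta^{\alpha/2})=o(n\delta^2).$$

Divide the prior density of $h$ by its value at $0$. The ratio tends to one on bounded sets, and it is at most $C(v_0/v)^{1/2}$ on $\mathcal N$. The singularity at $v=0$ is integrable and lies at distance at least $\sqrt nv_0\to\infty$ from the origin. So the integral of this ratio against $e^{-c\|h\|^2}$ is bounded.

Divide $m_\zeta(Y)$ by $\varphi_1(Y)e^{Q_0}$ as well. By (5) and (20), the unnormalized posterior mass of $\mathcal N\cap\{\|h\|>r\}$ is $O_P(e^{\rho_n-cr^2})$. That of $\{\|h\|\le1\}$ is at least $e^{-O_P(1+\rho_n)}$. The set $\mathcal N^c$ is negligible by Lemma 3, since $Q_0\ge-O_P(1)$. Taking $r=\eta\sqrt nv_0$ proves (a).

In (b) we have $\rho_n\to0$, so the posterior of $h$ is tight. Let $(T_1,T_2,T_3)=(I,G_0,\dot G_0)$, and put
$$\xi_i=\frac{\langle T_i,\Xi\rangle}{2\sqrt n},\qquad\mathcal I_{ij}=\frac{\langle T_i,T_j\rangle}{2n}.$$
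The eigenvalues of $\mathcal I$ are bounded away from $0$ and $\infty$. On bounded sets, (5) gives
$$Q-Q_0=h^T\xi-\tfrac12h^T\mathcal Ih+o_P(1).$$
By (21), the posterior of $h$ is within $o_P(1)$ of $N(\mathcal I^{-1}\xi,\mathcal I^{-1})$ in total variation.

Finally, $\langle T_i,\Xi\rangle=\epsilon^TT_i\epsilon-\mathrm{tr}\,T_i+O_P(\sqrt q)$. Diagonalizing any linear combination of the $T_i$ and applying Lyapunov's theorem shows that $\mathcal I^{-1/2}\xi\to N(0,I_3)$. Taking the third coordinate of $h$ proves (b). ∎

## 4. Hierarchical Bayesian Model with Heavy-Tailed Local Prior

Under (H), the penalty $W$ dominates the term $v^2\,\mathrm{tr}\,G^2/4$ in (8). This changes the criterion by which the posterior compares kernels. Put
$$a_n(\theta)=\frac{\mathrm{tr}(G_\theta G_0)}n-\frac{\mathrm{tr}\,G_\theta\,\mathrm{tr}\,G_0}{n^2},\qquad\Psi_n(\theta)=\frac{a_n(\theta)}{H_n(\theta)^{2/\alpha}}.$$

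**Theorem 3.** *Assume (A1)–(A4), (H) and $\kappa>1/2$.*

*(a) If $\kappa<2/\alpha$, the total variation distance between the posterior of $\theta$ and the density proportional to $\pi(\theta)H_n(\theta)^{-1/\alpha}$ tends to zero in probability.*

*(b) If $\kappa\ge2/\alpha$, then for every $\eta>0$,*
$$\Pi\big(\Psi_n(\theta)<\max_\Theta\Psi_n-\eta\ \big|\ Y\big)\to0\quad\text{in probability.}$$

**Proof of Theorem 3:** Define $u_0$ by $n/(1-u_0)=n+v_0\,\mathrm{tr}\,G_0$, and put $z=\sqrt n(u-u_0)$. Let $\ell_0$ be the value of $\log\varphi_\sigma(Y)$ at $u_0$, and let $\xi=\langle I,\Xi\rangle/(2\sqrt n)=O_P(1)$. Taylor expansion gives, on $\mathcal N$,
$$\log\varphi_\sigma(Y)=\ell_0+\xi z-\{\tfrac14+o(1)\}z^2.$$
In particular, $\ell_0\ge\log\varphi_1(Y)-O_P(1)$.

By (3), $\|KY\|^2=\mathrm{tr}\,G+v_0\,\mathrm{tr}(GG_0)+o_P(q)$. By (7), $nv^2+\sqrt nv|z|=o(W+z^2)$. Substituting in (8), we obtain
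$$\log m_\zeta(Y)=\ell_0+\xi z-\frac{z^2}4+F+\log U+o_P(1+W+qv+z^2),\tag{22}$$
where
$$F=\tfrac12nv_0v\,a_n(\theta)-W.$$
Also $\rho=o(1+W+qv+z^2)$. In both cases below, the integral of $m_\zeta(Y)$ over $\mathcal N$ is at least $n^{-C}e^{\ell_0}$ with probability tending to one. So Lemma 3 disposes of $\mathcal N^c$.

(a) Here $qv=o(1+W)$. This is trivial for $\alpha\le2$. For $\alpha>2$, it follows from (7) and
$$q\tau^2\le n^{\kappa-2/\alpha}(1+n\tau^\alpha).$$

Put $\tau=xn^{-1/\alpha}\sqrt{2\log n}$. By (6), $W=c_\alpha H_n(\theta)x^\alpha+o(1)$ for bounded $x$, and $W\ge cx^\alpha$ for $x\ge1$. By (20) and (22), the regions where $x$ or $|z|$ is large contribute arbitrarily little.

On bounded regions, (21) allows us to replace $U$ by one, and the prior density of $(x,z)$ is asymptotically constant. The posterior density of $(\theta,x,z)$ is therefore within $o_P(1)$ in $L^1$ of the density proportional to
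$$\pi(\theta)\exp\{-c_\alpha H_n(\theta)x^\alpha+\xi z-z^2/4\}.$$
Integrating over $x$ and $z$ proves (a).

(b) Here $\alpha>2$. Define $\tau_n$ and $L_n$ by
$$\tau_n^{\alpha-2}=v_0(\log n)^{\alpha/2},\qquad L_n=nv_0\tau_n^2\asymp n(\delta\log n)^{\alpha/(\alpha-2)}.$$
Since $\kappa\ge2/\alpha$ and $\alpha<4$, we have $L_n\ge c\log^2n$.

Put $\tau=x\tau_n$, so that $qv\asymp L_nx^2$. By (6), there are constants $c',c''>0$ such that, uniformly for bounded $x$,
$$F/L_n=c'a_n(\theta)x^2-c''H_n(\theta)x^\alpha+o(1).\tag{23}$$
For $x\ge1$ we have $W\ge cL_nx^\alpha$. So $F+o(W+qv)\le0$ when $x$ exceeds a large constant.

The maximum over $x$ of the main term in (23) is a fixed positive multiple of $\{\Psi_n(\theta)_+\}^{\alpha/(\alpha-2)}$. Let $F_n^*$ be its maximum over $\theta$. By (A4), $a_n(\theta_0)\ge c$, so $F_n^*$ is bounded away from zero.

By (20) and (22), the values of $\theta$ excluded in (b) have unnormalized posterior mass at most
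$$\exp\{\ell_0+L_n(F_n^*-c_\eta+o_P(1))\}$$
for some $c_\eta>0$.

Now take the set where $|z|\le1$ and $(\theta,x)$ is within $1/\log n$ of a maximizer. It has prior mass at least $n^{-C}$, and $\bar\rho=o(L_n)$ on it. The functions $a_n$ and $H_n$ are uniformly Lipschitz. So (20) gives this set unnormalized mass at least
$$\exp\{\ell_0+L_n(F_n^*-o_P(1))\}.$$
The ratio of the two bounds tends to zero. ∎

Theorems 1–3 together give the following.

**Corollary 1.** *Take the Gaussian kernel on the grid of Lemma 1, assume (A2) and (A3), and suppose $P(\lambda>x)\sim cx^{-\alpha}$ for some $\alpha>0$. The posterior of $\theta$ is consistent at every interior $\theta_0$ if and only if $\kappa>1/2$ and $\alpha\ge4$.*

*Suppose $\kappa>1/2$ and $\alpha<4$. If $\kappa\ge2/\alpha$, the posterior concentrates at $\theta_U$. If $\kappa<2/\alpha$, it converges in total variation to the density proportional to*
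$$\pi(\theta)\Big(\sum_{l\in\mathbb Z}e^{-2l^2/\theta}\Big)^{-p/2}.$$

**Proof:** By the proof of Lemma 1 and dominated convergence, uniformly in $\theta$,
$$H_n(\theta)\to g_\theta(0)^{\alpha/2},\qquad\Psi_n(\theta)\to\sum_{k\ne0}g_{\theta_0}(k)\frac{g_\theta(k)}{g_\theta(0)}.$$
It remains to show that the second limit is strictly increasing.

The ratio $g_\theta(k)/g_\theta(0)$ equals $e^{-\|k\|^2/(2\theta)}$ times one factor for each odd coordinate of $k$. Put $r=e^{-\pi^2\theta/2}$. By Poisson summation and Jacobi's triple product, that factor is
$$\frac{\sum_l(-1)^lr^{l^2}}{\sum_lr^{l^2}}=\prod_{l\ge1}\Big(\frac{1-r^{2l-1}}{1+r^{2l-1}}\Big)^2,$$
which increases with $\theta$. So every term of the limit is strictly increasing. ∎

## 5. Discussion

Horseshoe-type priors are recommended for sparse problems because they leave large signals almost unshrunk (van der Pas et al., 2014; Ghosh and Chakrabarti, 2017). When the weights are bounded and the kernel is unknown, the same tails have a cost. The absence of large weights forces the global scale so low that the model can no longer reproduce the correlations that identify the kernel. Normalizing $K_\theta$ by a scalar function of $\theta$ does not help, since it leaves the maximizers of $\Psi_n$ unchanged.

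Theorem 2 gives consistency for all $\kappa\in(1/2,1)$, but asymptotic normality only for $\alpha>4$ and $\kappa$ close to $1/2$. We do not claim that this range is the largest possible. The variance $s_n^2$ has the optimal order, but it reflects only second moments of the data, and its constant may be improvable.

Boundedness of the weights is essential to our proof of Theorem 3. Weights of order $\sqrt{\log n}$ can be seen individually, and we have not determined the signal strength at which a heavy-tailed prior begins to learn the kernel.

## References

Bendory, T., Boumal, N., Leeb, W., Levin, E. and Singer, A. (2019). Multi-target detection with application to cryo-electron microscopy. *Inverse Problems* 35.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Chakraborty, S., Ghosh, M. and Mallick, B. K. (2012). Bayesian nonlinear regression for large $p$ small $n$ problems. *J. Multivariate Anal.* 108.

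Dixit, A. and Roy, V. (2021). Analyzing relevance vector machines using a single penalty approach. arXiv:2107.02085.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Fang, X. and Ghosh, M. (2022). Posterior consistency for Bayesian relevance vector machines. arXiv:2202.05422.

Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Anal.* 12.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Levin, A., Weiss, Y., Durand, F. and Freeman, W. T. (2009). Understanding and evaluating blind deconvolution algorithms. *Proc. CVPR*.

Magra, A. and van der Vaart, A. (2026). Efficient Bayesian inference in strictly semi-parametric linear inverse problems. arXiv:2602.00901.

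Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tipping, M. E. (2001). Sparse Bayesian learning and the relevance vector machine. *J. Mach. Learn. Res.* 1.

Tipping, M. E. and Faul, A. C. (2003). Fast marginal likelihood maximisation for sparse Bayesian models. *Proc. AISTATS*.

van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electron. J. Stat.* 8.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wipf, D. and Zhang, H. (2014). Revisiting Bayesian blind deconvolution. *J. Mach. Learn. Res.* 15.
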